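# Minimal I-maps by constrained hill climbing: A short proof, and a counterexample for two iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** Gámez, Mateo and Puerta (2011) state that hill climbing and three constrained versions of it, CHC\*, iCHC and 2iCHC, return a minimal I-map in the large-sample limit. Their main theorem is the claim for 2iCHC. We show that it is false, so no proof of it at full strength exists. It fails for a faithful distribution on five binary variables, with the BIC or BDeu score and the empty starting graph. With arbitrary starting graphs, which the theorem allows, no fixed number of iterations suffices. For the other three algorithms we prove the guarantee in full, under weaker assumptions, by one short induction. The same induction covers a corrected two-iteration algorithm.

## 1 Introduction

The graph of a Bayesian network (BN) asserts conditional independences. When it is learned from data, we want these assertions to be true and no arc to be superfluous. A graph with both properties is a *minimal I-map*.

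Gámez et al (2011), cited below as GMP, accelerate hill climbing (HC) by forbidding an edge once its addition has been seen to lower the score. A single run of this constrained hill climbing (CHC) need not give an I-map, and they propose three remedies:

- *CHC\** follows CHC by HC.
- *iCHC* repeats CHC until a run changes nothing.
- *2iCHC* runs CHC exactly twice.

Their Propositions 3–6 assert that HC and these three algorithms return minimal I-maps. Proposition 6, on 2iCHC, is the principal result and is argued in an appendix through moral graphs and v-structures. We refute it, and prove the other three without moral graphs, v-structures or any analysis of paths.

Several earlier ideas are involved. Chickering and Meek (2002) show, using local consistency and the composition property, that a graph with no improving addition is an I-map. Their argument already handles HC and CHC\*, for which we claim nothing new. For iCHC more is needed, because CHC may test only one direction of a missing edge. We supply this by a pairwise Markov criterion. It is a variant of those of Sadeghi and Lauritzen (2014) and Sadeghi and Wermuth (2016), in which each pair may use the parents of either admissible endpoint. Ejaz and Bareinboim (2025) study closely related pruning over equivalence classes.

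In feature selection, Borboudakis and Tsamardinos (2019) show that two runs with early dropping find a Markov blanket under faithfulness to a BN. With latent variables, their guarantee requires iterating to convergence. Our appendix adapts the collider paths behind that distinction. Finally, Gámez et al (2012) release forbidden parents during a run. Our correction borrows that idea, but we do not analyze their algorithm.

Section 2 fixes notation, Section 3 describes the algorithms, and Section 4 collects the facts needed about scores. Section 5 gives the short proof. Section 6 contains the counterexample and the correction, and Section 7 concludes.

## 2 Preliminaries

Let $p$ be a distribution on a finite set $\mathbf V$ of variables, each with finitely many states. We write $I_p(\mathbf X,\mathbf Y|\mathbf Z)$ for conditional independence, $MI(\mathbf X;\mathbf Y|\mathbf Z)$ for conditional mutual information, and $Pa(X)$ for the parents of $X$ in the current directed acyclic graph (DAG). A *sink* is a node without children.

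**Definition 1** A DAG is an *I-map* of $p$ if each of its d-separations is an independence of $p$. It is *minimal* if deleting any arc destroys this property. The distribution is *faithful* to a DAG if its independences are exactly the d-separations of that DAG.

We use the standard equivalence of the following statements (Lauritzen et al, 1990):

- $\mathcal G$ is an I-map of $p$.
- $p=\prod_X p(X|Pa(X))$.
- Given its parents, each node is independent of its other non-descendants (the *local Markov property*).

**Definition 2** The distribution $p$ satisfies *composition* if $I_p(X,\mathbf Y|\mathbf Z)$ holds whenever $I_p(X,Y|\mathbf Z)$ holds for all $Y\in\mathbf Y$.

Composition passes to marginals. It follows from faithfulness, which GMP assume throughout, because two sets are d-separated exactly when all their pairs are.

## 3 Local search with forbidden edges

Let $f(\mathcal G:D)=\sum_X f_D(X,Pa(X))$ be a decomposable score. A *move* adds, deletes or reverses one arc. It is *legal* if the result is acyclic, and its *diff* is the resulting change in $f$. Every non-adjacent pair has at least one legal addition.

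HC applies a legal move of largest diff for as long as that diff is positive. CHC works as follows.

> **Algorithm 1: one iteration of CHC (GMP), from a given DAG**
>
> 1. Begin with no pair forbidden.
> 2. *Scan.* Go through the legal additions $Y\to X$ in any order. Skip the addition if $\{X,Y\}$ is forbidden. Otherwise compute its diff, and forbid $\{X,Y\}$ at once if this is negative. Also compute the diffs of all deletions and legal reversals.
> 3. If the largest computed diff is positive, apply a move attaining it and go to 2. Otherwise return the current DAG.

GMP also forbid certain adjacent pairs while evaluating deletions and reversals. This matters only after an arc has been deleted in the same iteration, and it affects none of our arguments. They leave ties free, explicitly so in their Example 3.

All these algorithms terminate, since each move increases $f$ and there are finitely many DAGs.

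## 4 Scores in the large-sample limit

Let $D$ consist of $m$ iid samples from $p$. *In the limit* means with probability tending to one as $m\to\infty$.

**Definition 3** (Chickering, 2002) A score is *locally consistent* if, in the limit, a legal addition $Y\to X$ has negative diff when $I_p(X,Y|Pa(X))$, and positive diff otherwise.

There are finitely many such comparisons, so we may assume they all hold at once. The positive results need nothing more.

For the counterexamples, $p$ is strictly positive and $f$ is BIC, or BDeu with a fixed equivalent sample size and uniform structure prior. Both scores are consistent, locally consistent and score equivalent (Chickering, 2002), so they meet the hypotheses of GMP. Score equivalence gives diff exactly zero for reversing a *covered* arc, that is, an arc $Y\to X$ with $Pa(X)=Pa(Y)\cup\{Y\}$.

Both scores equal the maximized log-likelihood up to $O(\log m)$ (see Chickering and Meek, 2002, Section 2.4). By the law of large numbers, $\mathit{diff}/m$ therefore converges to a constant, which we call the *gain* of the move:

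$$
\begin{aligned}
\text{adding } Y\to X:&\quad MI(X;Y|Pa(X)),\\
\text{reversing } Y\to X:&\quad MI(X;Y|Pa(Y))-MI(X;Y|Pa(X)\setminus\{Y\}).
\end{aligned}\tag{1}
$$

A strict inequality between gains holds, in the limit, between the corresponding diffs.

## 5 HC, CHC\* and iCHC return a minimal I-map

**Proposition 1** *Let $p$ satisfy composition. Suppose that every non-adjacent pair of a DAG $\mathcal G$ can be named $X,Y$ so that $Y$ is not a descendant of $X$ and $I_p(X,Y|Pa(X))$. Then $\mathcal G$ is an I-map of $p$.*

*Proof* We use induction on the number of nodes, one node being trivial. Removing a sink preserves the hypothesis, so removing any sink leaves an I-map of the corresponding marginal. It suffices to find a sink $X$ such that

$$I_p(X,Y|Pa(X))\quad\text{for all } Y\notin Pa(X)\cup\{X\}.\tag{2}$$

Composition then gives $p(\mathbf V)=p(\mathbf V\setminus\{X\})\,p(X|Pa(X))$, so $p$ factorizes according to $\mathcal G$.

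If there is only one sink $X$, it is a descendant of every other node, and the hypothesis gives (2).

Otherwise take two sinks. They are non-adjacent, so we can name them $X,X'$ with $I_p(X,X'|Pa(X))$. This is (2) for $Y=X'$. For every other $Y$, (2) follows from the local Markov property of the I-map $\mathcal G-X'$. □

**Proposition 2** *Let $p$ satisfy composition and let $f$ be locally consistent. In the limit, every DAG with the following two properties is a minimal I-map of $p$:*

*(a) Every non-adjacent pair has some legal addition with diff $\le 0$.*

*(b) Every deletion has diff $\le 0$.*

*In particular, HC, CHC\* and iCHC return a minimal I-map for every starting DAG, scan order and way of breaking ties.*

*Proof* By local consistency, (a) gives the hypothesis of Proposition 1, so the DAG is an I-map. If it remained one after deleting $Y\to X$, we would have $I_p(X,Y|Pa(X)\setminus\{Y\})$. That deletion would then have positive diff, contrary to (b).

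Each of the three algorithms ends with a scan that begins with nothing forbidden and finds no positive diff. This scan evaluates every deletion and, for each non-adjacent pair, the first legal addition it meets. Hence (a) and (b) hold. □

This proves Propositions 3–5 of GMP, with composition in place of faithfulness and without assuming consistency. Their proof for iCHC identifies the first scan of CHC with that of HC. However, CHC can skip an improving arc even in its first scan, as scan 8 below illustrates. Proposition 1 closes that gap.

## 6 Does 2iCHC return a minimal I-map?

The last scan of 2iCHC may begin with pairs that were forbidden under parent sets that have since changed. Property (a) can then fail.

### 6.1 A counterexample from the empty graph

Let $A,B,C,U,W$ take values in $\{-1,1\}$, with

$$p(a,b,c,u,w)=\tfrac1{32}\,\bigl(1+c(0.4a+0.3b)\bigr)(1+0.1\,cu)(1+0.7\,uw).\tag{3}$$

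This distribution is positive and factorizes according to

$$\mathcal G^*:\qquad A\to C\leftarrow B,\qquad C\to U\to W.$$

When the two directions of a new edge tie, we direct it from the earlier to the later variable in the list $B,C,A,W,U$.

**Proposition 3** *The distribution (3) is faithful to $\mathcal G^*$. With BIC or BDeu, this tie rule and any scan order, 2iCHC started from the empty graph returns, in the limit,*

$$\hat{\mathcal G}:\qquad W\to U,\quad U\to A,\quad U\to B,\quad U\to C,\quad A\to C\leftarrow B.$$

*This DAG is not an I-map of $p$. Hence Proposition 6 of GMP is false.*

*Proof* **Faithfulness.** It suffices to show that two nodes d-connected given a set $\mathbf S$ are dependent given $\mathbf S$.

The nodes $A,B$ are d-connected exactly when $\mathbf S\neq\emptyset$. Their conditional $2\times2$ table is then proportional to $1+\lambda(0.4a+0.3b)$ with $|\lambda|\in\{1,0.1,0.07\}$. This has determinant $-0.48\lambda^2\ne0$.

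Any other pair consists of a node $X$ and a descendant $Y$, and is d-connected exactly when $\mathbf S$ avoids the path between them. Let $\mathbf S_0$ be $\mathbf S$ without the descendants of $Y$. By (3), $\mathbb E[Y|X,\mathbf S_0]=\kappa X+g(\mathbf S_0)$ for some $\kappa>0$ and function $g$. So the table of $(X,Y)$ given $\mathbf S_0$ is nonsingular. Conditioning also on descendants of $Y$ only multiplies its columns by positive numbers.

**Information values.** Put $h(x)=\frac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)]$. Each variable $Y$ is uniform, so $MI(\mathbf S;Y)=\mathbb E\,h(\mathbb E[Y|\mathbf S])$. Together with the chain rule and the independence of $A$ and $B$, this gives Table 1.

**Table 1** Mutual informations. Rounded values in both tables are in units of $10^{-3}$ nats.

| Quantity | Formula | Value |
|---|---|---|
| $MI(U;W)$ | $h(.7)$ | 270.4 |
| $MI(A;C)$, $MI(B;C)$ | $h(.4)$, $h(.3)$ | 82.3, 45.7 |
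| $q=MI(A;B\mid C)$ | $\frac12[h(.7)+h(.1)]-h(.4)-h(.3)$ | 9.74 |
| $t=MI(C;U)$ | $h(.1)$ | 5.01 |
| $r=MI(C;W)$ | $h(.07)$ | 2.45 |
| $s=MI(A,B;U)$ | $\frac12[h(.07)+h(.01)]$ | 1.251 |
| $MI(A;U)$, $MI(B;U)$ | $h(.04)$, $h(.03)$ | 0.800, 0.450 |
| $MI(A;W)$, $MI(B;W)$ | $h(.028)$, $h(.021)$ | 0.392, 0.221 |
| $MI(A;B\mid U)$ | $s-h(.04)-h(.03)$ | 0.0007 |

**The run.** We claim that the search follows Table 2.

**Table 2** The first iteration is scans 1–7 and the second is scans 8–9. Scans 1–3 use the tie rule. A dash between nodes denotes either direction.

| Scan | Move applied | Gain | Other improving additions that may be evaluated | Newly forbidden |
|---|---|---|---|---|
| 1 | add $W\to U$ | 270.4 | other pairs: $\le MI(A;C)$ | $AB$ |
| 2 | add $C\to A$ | 82.3 | other pairs: $\le MI(B;C)$ | none |
| 3 | add $B\to C$ | 45.7 | other pairs: $\le t$ | $AU,AW$ |
| 4 | reverse $C\to A$ | $q=9.74$ | all $\le t$ | none |
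| 5 | add $U\to C$ | $t-s=3.76$ | $C\to U$: $t-r=2.56$; $C-W$: $\le r$; $B-U$, $B-W$: $\le MI(B;U)$ | none |
| 6 | add $U\to B$ | 0.450 | $B\to U$: 0.230; $B-W$: 0.221 | $CW$ |
| 7 | stop | | none | $BW$ |
| 8 | add $U\to A$ | 0.800 | $A\to U$: 0.408; $A-W$: 0.392; $A\to B$: 0.0007 | $AB,BW,CW$ |
| 9 | stop | | none | $AW$ |

*Additions.* The last column is read from d-separation in $\mathcal G^*$. In particular, $A$ has no parents in scan 8, so testing $B\to A$ forbids $\{A,B\}$. The improving arc $A\to B$ is evaluated only if it comes first, and even then it loses to $U\to A$.

In scans 1–4, no arc joins $\{A,B,C\}$ to $\{U,W\}$. Adding one therefore gains at most $MI(A,B,C;U,W)=t$. The remaining entries follow from (1) and the identities

$$
\begin{aligned}
MI(X;U|W)&=MI(X;U)-MI(X;W) &&(X=A,B,C),\\
MI(C;Y|A,B)&=MI(C;Y)-MI(A,B;Y) &&(Y=U,W).
\end{aligned}
$$

*Deletions.* Every arc present either joins nodes adjacent in $\mathcal G^*$, or is $U\to A$ or $U\to B$ with $U$ as the only parent. By faithfulness and local consistency, deleting it lowers the score.

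*Reversals.* In scan 4, reversing $C\to A$ gains $MI(A;C|B)-MI(A;C)=q$. All other arcs in scans 1–4 are covered, and $W\to U$ is covered throughout. From scan 5 onward, three cases remain.

- Reversing $U\to C$ gains $s-r<0$ in scan 6 and is illegal afterward.
- Reversing $U\to X$, for $X=A,B$, gains $-MI(X;W)<0$.
- For $A\to C$, put $\mathbf P=Pa(A)$ and $\mathbf Q=Pa(C)\setminus(\mathbf P\cup\{A\})$. Here $\mathbf P\subseteq Pa(C)$, $B\in\mathbf Q$ and $\mathbf P\cup\mathbf Q\subseteq\{B,U\}$. By the chain rule, the gain is
$$MI(A;\mathbf Q|\mathbf P)-MI(A;\mathbf Q|\mathbf P,C)\le MI(A;B,U)-q\le s-q<0.$$
The same bound holds for $B\to C$.

This verifies Table 2, so the output is $\hat{\mathcal G}$. Its local Markov property requires $I_p(A,B|U)$, which is false by faithfulness. □

If ties are instead decided by fair coins, this run occurs with limiting probability $1/8$, so the guarantee still fails.

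The example also locates an error in the published proof. Proposition 7 of GMP asserts that $\mathcal G'$ is an I-map of $\mathcal G$ whenever its moral graph contains that of $\mathcal G$ and all its v-structures occur in $\mathcal G$. The pair $\mathcal G=\mathcal G^*$, $\mathcal G'=\hat{\mathcal G}$ meets both conditions. Yet conditioning on $U$ opens the collider $A\to C\leftarrow B$ only in $\mathcal G^*$, where $U$ is a descendant of $C$. The insufficiency of related local conditions was noted by Kočka et al (2001).

### 6.2 More iterations

**Proposition 4** *For every $k\ge1$ there are a faithful distribution on $2k+5$ binary variables and a starting DAG such that, in the limit, $k$ iterations of CHC with BIC or BDeu do not return an I-map. This holds for every scan order and way of breaking ties.*

The proof is in the appendix. One node lacks many parents, and each becomes relevant only after the previous one has been added. Each iteration therefore adds one of them and forbids the rest. The case $k=2$ is a second refutation of Proposition 6 of GMP, involving no ties and no numerical calculation.

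### 6.3 A corrected second iteration

Replace the skipping rule of the second iteration by the following one. A pair is skipped only if one of its additions $Y\to X$ was found to have negative diff, $Pa(X)$ is the same as at that test, and $Y\to X$ is still legal.

**Proposition 5** *Under the assumptions of Proposition 2, 2iCHC with this rule returns a minimal I-map in the limit, from every starting DAG.*

*Proof* The last scan evaluates all deletions and finds no positive diff, which gives (b). Each non-adjacent pair either has a legal addition evaluated in that scan, or is skipped. If it is skipped, its recorded addition is legal and, by decomposability, still has negative diff. Thus (a) holds and Proposition 2 applies. □

The first iteration plays no part in this proof, so one iteration with the corrected rule is already enough.

## 7 Conclusions

The minimal I-map guarantee for HC, CHC\* and iCHC follows from an induction on sinks, using only composition and local consistency. The guarantee for 2iCHC is false, and no larger constant can replace two in its statement. It is restored by iterating until nothing changes, or by releasing a pair when the test that forbade it no longer applies.

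Two questions remain open here. We have not measured how much of the speed of 2iCHC survives the correction. Also, Proposition 4 uses a non-empty starting graph, and we have not determined how many iterations may be needed from the empty one.

## A Proof of Proposition 4

**The distribution.** Put $\ell=k+2$ and $\mathbf Z_{a:b}=\{Z_a,\dots,Z_b\}$. Let $\mathcal G^*$ now be the path

$$R\leftarrow X_0\to Z_1\leftarrow X_1\to Z_2\leftarrow\cdots\leftarrow X_{\ell-1}\to Z_\ell .$$

Two nodes are d-connected given $\mathbf S$ exactly when $\mathbf S$ contains every $Z$-node and no $X$-node strictly between them.

For a fixed DAG with binary variables, the parameters giving unfaithful distributions have Lebesgue measure zero (Meek, 1995, Theorem 7). Take a faithful distribution for $\mathcal G^*-R$ and set $R=X_0$. Writing $H$ for entropy, we have

$$H(X_0|R)<MI(X_0;X_1|\mathbf Z_{1:\ell}),\tag{4}$$

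since the left side is zero and the right side is positive. Both sides are continuous in the parameters. By the same theorem, a small perturbation gives a positive $p$ that is faithful to $\mathcal G^*$ and satisfies (4).

**The graphs.** For $1\le j<\ell$, define $\mathcal G_j$ by

$$
\begin{aligned}
Pa(Z_i)&=\mathbf Z_{1:i-1}, & Pa(R)&=\mathbf Z_{1:\ell},\\
Pa(X_0)&=\{R\}\cup\mathbf Z_{1:j}, & Pa(X_i)&=\{X_{i-1}\}\cup\mathbf Z_{i:\ell}\quad(i\ge1).
\end{aligned}
$$

It contains the directed path $Z_1\to\dots\to Z_\ell\to R\to X_0\to\dots\to X_{\ell-1}$ through all its nodes. Legal additions therefore point forward along this path, and only arcs of this path can be reversed.

We claim that, in the limit, the only improving move at $\mathcal G_j$ is to add $Z_{j+1}\to X_0$.

*Deletions.* By the d-connection rule above, every node depends on each of its parents given the others. All deletions have negative diff.

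*Additions.* No forward arc into $R$ or a $Z$-node is missing. For $i\ge1$, the parent $X_{i-1}$ separates $X_i$ in $\mathcal G^*$ from every earlier non-parent, so additions into $X_i$ have negative diff. For $a>j$, the nodes $Z_a$ and $X_0$ are d-connected given $Pa(X_0)$ exactly when $a=j+1$. That addition has positive diff, and the others have negative diff.

*Reversals.* The arcs $Z_i\to Z_{i+1}$ and $Z_\ell\to R$ are covered. For the rest we use (1).

- Reversing $R\to X_0$ gains $-MI(R;\mathbf Z_{j+1:\ell}|\mathbf Z_{1:j})$, because $X_0$ separates $R$ from all $Z$-nodes. This is negative, since $R$ and $Z_{j+1}$ are d-connected given $\mathbf Z_{1:j}$.
- Reversing $X_0\to X_1$ gains $MI(X_0;X_1|R,\mathbf Z_{1:j})-MI(X_0;X_1|\mathbf Z_{1:\ell})$. The first term is at most $H(X_0|R)$, so this is negative by (4).
- For $i\ge1$, reversing $X_i\to X_{i+1}$ gains $-MI(X_{i+1};X_{i-1},Z_i|\mathbf Z_{i+1:\ell})$, because $X_i$ separates $X_{i+1}$ from $X_{i-1}$ and $Z_i$. This is negative, since $X_{i+1}$ and $Z_i$ are d-connected given $\mathbf Z_{i+1:\ell}$.

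This proves the claim.

**The run.** Start an iteration at $\mathcal G_j$ with $j\le k$. Its first scan forbids every non-adjacent pair except $\{Z_{j+1},X_0\}$, and the search moves to $\mathcal G_{j+1}$. There every addition is forbidden and no deletion or reversal improves the score, so the iteration stops.

Thus $k$ iterations lead from $\mathcal G_1$ to $\mathcal G_{k+1}=\mathcal G_{\ell-1}$. In that graph $X_0$ depends on its non-descendant $Z_\ell$ given its parents, so the graph is not an I-map. □
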